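# On the Age of Information over Multi-Source FCFS Routes with Heavy-Tailed Cross Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $C$ sources that send status updates over a route of $n$ statistically identical first-come first-served (FCFS) nodes. Each node also serves its own Poisson cross traffic with a general service time $B$, and service times are independent across nodes. We determine, up to constant factors that depend on neither $n$ nor $C$, by how much the smallest average age of information (AoI) over all causal policies exceeds the mean delay of an isolated update. We assume that updates are no heavier-tailed than cross packets, that $n$ is large if $C=1$, and that $B$ satisfies a tail condition. The condition holds if $\mathbb E[B^3]<\infty$ or if the tail is regularly varying with exponent above two. For a power tail with exponent $\beta\in(2,3)$ and $n\ge 2C$, the excess has order $C^{(\beta-2)/(\beta-1)}n^{1/(\beta-1)}$, against $\sqrt{Cn}$ when the third moment is finite. Independent Poisson sources attain this order, and a controller that observes every queue cannot improve it. The cause is that, on a long enough route, updates sent at a small rate $\lambda$ delay one another by order $\lambda^{\beta-2}$ per node, whereas the single-node M/G/1 formula gives order $\lambda$.

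## I. Introduction

A monitor that tracks a remote process needs its latest sample to be recent. The AoI, which is the time since the newest delivered sample was taken, measures this [2]. In an FCFS system, rare updates leave the monitor stale, and frequent updates queue behind one another. The update rate must balance these two costs.

For one shared M/G/1 queue, this balance is now understood. Updates, however, usually cross many shared queues. It is natural to estimate the queueing cost of a route by adding up single-node formulas. We show that this estimate can be wrong by an unbounded factor, and we find the correct order.

### A. Related Works

The multi-source FCFS queue was studied by Yates and Kaul [3]. Moltafet, Leinonen and Codreanu [1] showed that the AoI of a source depends on the transient workload that the other sources create between two of its updates. They solved the M/M/1 case (see also [4]) and gave approximations for general service times, including Pareto ones. Inoue and Takine [5] then solved the M/G/1 case exactly, and Inoue and Mandjes [6] allowed renewal updates. These results concern one node.

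For routes, Bedewy, Sun and Shroff [7] optimize the service discipline, which is fixed here. Koukoutsidis [8] evaluates exponential FCFS routes by adding single-node terms. Shreedhar, Kaul and Yates [9] design a feedback protocol for the update rate. In their Internet experiments the best rate is far below the bottleneck rate, and they suggest other flows as the reason. We know of no earlier result on the optimal AoI of a long FCFS route with heavy-tailed cross traffic.

Without cross traffic, a long series of queues is a last-passage problem. Glynn and Whitt [10] obtained its Brownian limit, from which a square-root law is to be expected for light tails. Hambly and Martin [11] treated last-passage problems with independent heavy-tailed weights. Our weights are dependent, because one large cross packet delays many updates, and which ones it delays depends on all earlier nodes. We use the path representation of [10]. Our count of large delays along a path adapts the first-moment method used for greedy lattice animals [12] and in [11].

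### B. Contributions

Under assumptions (A1) and (A2) below, we obtain the following, all up to constant factors.

1. We determine the optimal excess AoI over all causal policies, jointly in the route length and the number of sources (Theorem 1).
2. We determine the excess AoI of each of several Poisson sources with arbitrary rates, when their total rate is below a fixed constant (Theorem 2).
3. We show that, on long routes, the node-by-node estimate of the updates' mutual delay has the right order at small rates exactly when $\mathbb E[B^3]<\infty$ (Remark 1).

### C. Organization

Section II gives the model and the results. Section III bounds delays from below, and Section IV bounds them from above. Section V proves the theorems. Section VI treats specific distributions, and Section VII concludes.

## II. System Model and Summary of Results

The route consists of nodes $j=1,\dots,n$, each a single FCFS server with an infinite buffer. Cross packets arrive at node $j$ as a Poisson process of rate $\nu>0$ on the whole time axis and leave the route after that node. Their service times are i.i.d. copies of $B>0$, and $\rho=\nu\mathbb E[B]<1$. Let $A_j(I)$ be the cross work arriving in an interval $I$. Let $V_j(t)$ be the stationary workload that cross traffic alone would produce, and let $V$ have its law.

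Sources $c=1,\dots,C$ generate updates, which visit all nodes in order. We number the updates by their generation times $0<t_1\le t_2\le\cdots$. Update $k$ has service time $S_{k,j}$ at node $j$ and total delay $T_k$. The $S_{k,j}$ are i.i.d. copies of $S$, with $0<\mathbb E[S]<\infty$. They and the $n$ cross streams are mutually independent. Cross packets go first in ties. With Poisson sources, $n=1$, and $S$ distributed as $B$, this is the model of [1].

An isolated update spends i.i.d. times at the nodes, each with mean

$$m=\mathbb E[V]+\mathbb E[S]=\frac{\nu\mathbb E[B^2]}{2(1-\rho)}+\mathbb E[S].$$

For $x\ge1$ and $r>0$, define

$$q(x)=\mathbb E[B\min(B,x)^2],\qquad Q(x)=\frac{q(x)}{x^2},\qquad b(r)=\min\{x\ge1: rQ(x)\le1\}.$$

The functions $q$ and $b$ are nondecreasing, and $Q$ is nonincreasing. We assume throughout that there are $\alpha\in(1,2]$ and $K<\infty$ such that

- **(A1)** $Q(y)\le K(x/y)^\alpha Q(x)$ for $1\le x\le y$;
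- **(A2)** $\mathbb E[S\min(S,x)^2]\le Kq(x)$ for $x\ge1$.

Assumption (A1) holds if $\mathbb E[B^3]<\infty$, since $q$ is then bounded. It also holds if the tail of $B$ is regularly varying with index $-\beta<-2$, by Karamata's theorem and Potter's bounds [13]. Assumption (A2) holds if $S$ has the law of $B$ or if $\mathbb E[S^3]<\infty$.

We write $f\lesssim g$ if $f\le Kg$ for a constant depending only on $\nu$ and the laws of $B$ and $S$. We write $f\asymp g$ if this holds in both directions. The value of $K$ may change between lines. The assumptions imply that $B$ and $S$ have finite second moments, that $b(n)=o(n)$, and that $b(2r)\lesssim b(r)$.

**Definition 1** (AoI). The AoI $\Delta_c(t)$ is $t$ minus the generation time of the newest update of source $c$ delivered by time $t$. Before the first delivery it equals $t$.

**Definition 2** (Causal policy). A policy chooses the generation times, finitely many in each bounded interval, and the source of each update. It is causal if there is a filtration $(\mathcal G_s)$ with two properties.

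- $\mathcal G_s$ contains the policy's decisions and the cross traffic up to time $s$. It also contains $S_{k,j}$ whenever update $k$ has reached node $j$ by time $s$.
- Given $\mathcal G_s$, the later cross traffic and the remaining $S_{k,j}$ are independent and have their original laws.

This allows a central controller that sees every queue without delay.

### A. Average AoI

The average AoI and its optimal value are

$$\Delta_c=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E[\Delta_c(t)]\,dt,\qquad \Delta^*(n,C)=\inf_{\text{causal policies}}\frac1C\sum_{c=1}^C\Delta_c .$$

Let $D_c(s)$ be the delivery time of the first update of source $c$ generated after $s$, or $\infty$ if there is none. Updates are delivered in order, so $\Delta_c(t)=\int_0^t\mathbf 1\{D_c(s)>t\}\,ds$. Hence

$$\int_0^\tau\Delta_c(t)\,dt=\int_0^\tau\min\{D_c(s)-s,\ \tau-s\}\,ds. \tag{1}$$

An upper bound on $\mathbb E[D_c(s)-s]$ for all $s$ therefore bounds $\Delta_c$. Lower bounds also pass through (1) when they come from pathwise minorants of $D_c(s)-s$ that are uniformly integrable in $s$. To see this, truncate at a level $R$, let $\tau\to\infty$, and then let $R\to\infty$. All minorants below are of this kind.

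### B. Summary of the Main Results

**Theorem 1.** *Assume (A1) and (A2). There is $n_0$ such that, for all $C\ge2$ and $n\ge1$, and also for $C=1$ and $n\ge n_0$,*

$$\Delta^*(n,C)-nm\asymp C\,b(n/C).$$

*This order is attained by independent Poisson sources of equal rates, and by periodic round-robin updating. In both cases the total rate is a constant multiple of $1/b(n/C)$.*

**Theorem 2.** *Assume (A1) and (A2). There are constants $\lambda_0,K_0>0$ with the following property. Let the sources be Poisson, independent of one another and of the route, with rates $\lambda_c>0$ and total rate $\lambda\le\lambda_0$. Then, for all $n$, $C$ and $c$,*

$$\Delta_c-nm\asymp\frac1{\lambda_c}+n\lambda\,q(1/\lambda).$$

*If $nQ(1/\lambda)\ge K_0$, then also $\mathbb E[T_k]-nm\asymp n\lambda\,q(1/\lambda)$ for all sufficiently large $k$.*

The proofs occupy Sections III–V.

## III. Delay of Updates Released Together

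We begin with two properties of a single node.

**Lemma 1.** *Fix the cross traffic and all service times. No delivery time decreases if updates are postponed, at the source or between nodes, with their order preserved. No delivery time increases if other updates are removed.*

*Proof.* If the updates reach node $j$ at times $y_1\le y_2\le\cdots$, then update $k$ leaves it at time

$$\sup_{v\le y_k}\Big(v+A_j[v,y_k]+\sum_{l\le k:\ y_l\ge v}S_{l,j}\Big). \tag{2}$$

This is nondecreasing in each $y_l$ and in the set of updates. Induction on $j$ completes the proof. ∎

**Lemma 2.** *For $x\ge1$,*

$$\mathbb E[\min(V,x)^2]\asymp q(x),\qquad \mathbb E\big[((V_j(0)-V_j(x))^+)^2\big]\gtrsim q(x).$$

*Proof.* See the Appendix. ∎

Now release $N$ updates at the same deterministic time into a route that carries no other updates. Write the mean delay of the $k$th one as $nm+r_k(n)$.

**Proposition 1.** *We have $r_1(n)=0$. For all $N\ge2$ and $n\ge1$, we have $r_N(n)\gtrsim N\,b(n/N)$.*

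The idea is that cross traffic preserves the mean gap between two updates but makes the gap fluctuate. Small gaps therefore recur, and at each recurrence the later update waits for the earlier one.

*Proof.* Let $t_{k,j}$ be the time at which update $k$ reaches node $j$, and write

$$t_{k,j+1}=t_{k,j}+V_j(t_{k,j})+S_{k,j}+I_{k,j}.$$

Here $I_{k,j}\in[0,\sum_{l<k}S_{l,j}]$ is the waiting caused by earlier updates. The times $t_{k,j}$ are independent of the data of node $j$. Hence $r_k=\sum_j\mathbb E[I_{k,j}]$ and $r_1=0$. The order of delivery gives

$$r_k\le r_N\quad(k\le N),\qquad r_N\ge(N-1)\mathbb E[S]. \tag{3}$$

Let $g_{k,j}=t_{k,j}-t_{k-1,j}$. We first show that, for $k\ge2$ and $\ell\ge1$,

$$\sum_{j=1}^n\Pr[g_{k,j}\le\ell]\lesssim\frac{r_k}{\ell Q(\ell)}. \tag{4}$$

*1) Gaps of at most one.* If $V_j(t_{k-1,j})\ge g_{k,j}$, cross traffic keeps the server busy between the two arrivals, so $I_{k,j}\ge S_{k-1,j}$. Therefore

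$$\mathbb E[I_{k,j}]\ge \mathbb E[S]\,\Pr[V>1]\,\Pr[g_{k,j}\le1].$$

The law of $V$ has unbounded support, so $\sum_j\Pr[g_{k,j}\le1]\lesssim r_k$. This suffices because $\ell Q(\ell)\lesssim1$.

*2) Gaps between one and $\ell$.* Define a concave $C^1$ function $\varphi$ by

$$\varphi(z)=z\ \ (z\le0),\qquad \varphi''(z)=-\frac{\kappa}{q(\max(z,1))}\ \ (0<z<\ell),\qquad \varphi'(z)=0\ \ (z\ge\ell).$$

Continuity of $\varphi'$ fixes $\kappa$, and (A1) gives

$$\frac1\kappa=\frac1{q(1)}+\int_1^\ell\frac{dz}{z^2Q(z)}\lesssim\frac{1}{\ell^\alpha Q(\ell)}\Big(1+\int_1^\ell z^{\alpha-2}dz\Big)\lesssim\frac1{\ell Q(\ell)}.$$

Condition on the nodes before $j$. Put $g=g_{k,j}$ and $g'=g+V_j(t_{k,j})-V_j(t_{k-1,j})$. Then $g'\ge0$, $\mathbb E[g']=g$, and

$$g_{k,j+1}=g'+(S_{k,j}-S_{k-1,j})+I_{k,j}-I_{k-1,j}.$$

The function $\varphi$ is nondecreasing and 1-Lipschitz. Jensen's inequality for the difference of service times thus gives

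$$\mathbb E[\varphi(g_{k,j+1})]\le \mathbb E[\varphi(g')]+\mathbb E[I_{k,j}].$$

We always have $\mathbb E[\varphi(g')]\le\varphi(g)$. If $1\le g\le\ell$, then $|\varphi''|\ge\kappa/q(g)$ on $(0,g)$. Taylor's formula and Lemma 2 then yield

$$\varphi(g)-\mathbb E[\varphi(g')]\ge\frac{\kappa}{2q(g)}\,\mathbb E\big[((g-g')^+)^2\big]\gtrsim\kappa .$$

Take expectations and sum over $j$. Since $\varphi(g_{k,1})=0\le\varphi(g_{k,n+1})$, we get $\kappa\sum_j\Pr[1\le g_{k,j}\le\ell]\lesssim r_k$. This proves (4).

*3) Choice of $\ell$.* For every $j$,

$$\sum_{k=2}^N\mathbb E[g_{k,j}]=\sum_{j'<j}\mathbb E[I_{N,j'}]\le r_N.$$

Take $\ell=\max\{1,2r_N/(N-1)\}$. Markov's inequality gives $\sum_{k=2}^N\Pr[g_{k,j}\le\ell]\ge(N-1)/2$. Summing (4) over $k$ and using (3), we find

$$n\lesssim\frac{r_N}{\ell Q(\ell)}\le\frac{N}{Q(\ell)}.$$

By (A1), this implies $b(n/N)\lesssim\ell$. By (3), $\ell\lesssim r_N/N$. ∎

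## IV. Delay of Well-Spaced Updates

**Proposition 2.** *There is $a_0\ge1$ with the following property. Let $a\ge a_0$ and $\Gamma=\max\{1,nQ(a)\}$. If the generation times are deterministic and at least $a$ apart, then for every $k$ and $x>0$,*

$$\Pr[T_k-nm>x]\lesssim(\Gamma a/x)^\alpha .$$

*In particular, $\mathbb E[T_k]-nm\lesssim a+n\,aQ(a)$.*

The proof takes up the rest of this section. Fix $k$. By Lemma 1, we may postpone the earlier updates so that $t_l=t_k-(k-l)a$. Put $h=a/128$ and $L=h/4$.

### A. A Slower System

We hold the updates between nodes so that they stay at least $L$ apart. Give node $j$ i.i.d. copies $(S'_{r,j})_{r\in\mathbb Z}$ of $S$. For $y\in\mathbb R$ and $r=\lfloor y/L\rfloor$, define

$$U_j(y)=S'_{r,j}+\sup_{v\ge0}\Big(A_j[y-v,y]+\sum_{1\le i\le 2v/L}S'_{r-i,j}-v\Big).$$

The random functions $U_j$ are i.i.d., and the law of $U_j(y)$ does not depend on $y$. Define

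$$y_{l,1}=t_l,\qquad y_{l,j+1}=\max\{y_{l,j}+U_j(y_{l,j}),\ y_{l-1,j+1}+L\}, \tag{5}$$

where the second term is omitted for $l=1$.

Set $S_{l,j}=S'_{\lfloor y_{l,j}/L\rfloor,j}$. The times $y_{l,j}$ depend only on earlier nodes, and for fixed $j$ they lie in distinct cells $[rL,(r+1)L)$. These service times are therefore i.i.d. and independent of the cross traffic, as the model requires.

An earlier update that lies $i$ cells before update $l$ precedes it by at least $\max(1,i-1)L\ge iL/2$. By (2), if the updates reach node $j$ at the times $y_{l,j}$, then update $l$ leaves by time $y_{l,j}+U_j(y_{l,j})$. Lemma 1 gives $t_k+T_k\le y_{k,n+1}$.

**Lemma 3.** *If $a_0$ is large enough, then:*

1. $\mathbb E[U_j(y)]\le m+K/a$;
2. $\mathbb E[\min(U_j(y),h)^2]\lesssim q(h)$;
3. $\Pr[\sup_{y\in I}U_j(y)>u]\lesssim Q(u)$ *for $u\ge h$ and every interval $I$ of length at most $u$.*

*Proof.* See the Appendix. ∎

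### B. Reduction to One Path

Trace the maxima in (5) backwards from $y_{k,n+1}$. This gives random indices $k_1\le\dots\le k_{n+1}=k$ with

$$y_{k_{j+1},j+1}=y_{k_j,j}+U_j(y_{k_j,j})+L(k_{j+1}-k_j).$$

Put $i=k-k_1$ and $m_h=\mathbb E[\min(U_j(y),h)]$, and define

$$\xi_{l,j}=\min(U_j(y_{l,j}),h)-m_h,\qquad z_j=y_{k_j,j}-t_k-(j-1)m_h .$$

Then $z_1=-ia$ and

$$z_{j+1}-z_j=\xi_{k_j,j}+L(k_{j+1}-k_j)+\big(U_j(y_{k_j,j})-h\big)^+. \tag{6}$$

We call the last term the large increment at node $j$. Since $n/a\lesssim n\,aQ(a)$, Lemma 3 gives $T_k\le nm+K\Gamma a+z_{n+1}$.

We will find a constant $K_1$ such that, for $x\ge K_1\Gamma a$,

$$\Pr[\,ia\le x,\ z_{n+1}-z_1>x/2\,]\lesssim(\Gamma a/x)^\alpha. \tag{7}$$

This implies the proposition. Indeed, suppose $z_{n+1}>x/2$, and let $l\ge0$ be the least integer with $ia\le2^lx$. Then the event in (7) occurs with $2^lx$ in place of $x$, and we sum over $l$. Smaller values of $x$ are covered by enlarging the constant.

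From now on, we work on the event $ia\le x$.

### C. Small Increments

Split the nodes $1,\dots,n$ into consecutive segments. End a segment when $k_j$ is about to change, or when the sum of $\xi_{k_j,j}$ over the segment reaches $h$ in absolute value. Let $\sigma$ count the segments that end in the second way, and put $\sigma_0=\lceil x/a\rceil$. We bound $\Pr[\sigma\ge\sigma_0]$.

Fix deterministic update indices $l_1\le\dots\le l_{\sigma_0}$ in $[k-x/a,k]$. There are at most $4^{\sigma_0}$ choices. Set $\tau_0=0$. Let $\tau_e$ be the first node such that the variables $\xi_{l_e,j}$ sum to at least $h$ in absolute value over some interval contained in $(\tau_{e-1},\tau_e]$. Set $\tau_e=\infty$ if there is no such node. If $\sigma\ge\sigma_0$, then $\tau_{\sigma_0}\le n$ for one of these choices.

For fixed $l$, the variable $\xi_{l,j}$ is centered and independent of the nodes before $j$. Kolmogorov's inequality and Lemma 3 show that, conditionally on the nodes up to $\tau_{e-1}$,

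$$\Pr[\tau_e-\tau_{e-1}\le v]\le KvQ(h).$$

The conditional mean of $\exp(-\gamma(\tau_e-\tau_{e-1}))$ is therefore at most $KQ(h)/\gamma$ for every $\gamma>0$. Take $\gamma=\sigma_0/n$ and use $nQ(h)\lesssim\Gamma$. For large $K_1$, Markov's inequality and a union bound give

$$\Pr[ia\le x,\ \sigma\ge\sigma_0]\le(K\Gamma/\sigma_0)^{\sigma_0}\lesssim(\Gamma a/x)^2. \tag{8}$$

Suppose now that $\sigma<\sigma_0$. There are at most $\sigma+i+1\le3x/a$ segments. Since $|\xi_{l,j}|\le h$, a sum over any subinterval of a segment is at most $4h$ in absolute value. Consider any $w$ disjoint intervals of nodes, and sum the first two terms of (6) over each. The absolute values of these $w$ sums add up to at most

$$4h(3x/a+w)+Li\le x/8+4hw. \tag{9}$$

In particular, if the large increments total at most $x/4$, then $z_{n+1}-z_1\le x/2$.

### D. Large Increments

It remains to treat the event that $ia\le x$, $\sigma<\sigma_0$, and the large increments total more than $x/4$. Let $J$ be the first node at which their running sum exceeds $x/4$. By (9), any nodes $j_1<\dots<j_w\le J$ satisfy

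$$|z_{j_1}|+\sum_{e=2}^w|z_{j_e}-z_{j_{e-1}}|\le2x+4hw. \tag{10}$$

For $u\in\{h,2h,4h,\dots\}$, let $H_u$ count the nodes $j\le J$ with $U_j(y_{k_j,j})>u$. Then

$$\sum_u uH_u>x/4. \tag{11}$$

Put $\theta=(\alpha-1)/2$, $\varepsilon=(1-2^{-\theta})/8$, and $u_*=\varepsilon^2x/4$. For large $K_1$ we have $u_*\ge h$.

*1) Levels $u\ge u_*$.* By (10), $|z_j|\le3x$ for $j\le J$. At each node, this confines $y_{k_j,j}$ to a deterministic interval of length $6x$. Cover that interval by a bounded number of intervals of length $u_*$ and apply Lemma 3. All $H_u$ with $u\ge u_*$ then vanish, except with probability at most

$$KnQ(u_*)\lesssim\Gamma(a/x)^\alpha\le(\Gamma a/x)^\alpha. \tag{12}$$

*2) Levels $u<u_*$.* Suppose $H_u\ge w$. Choose $w$ of the counted nodes, and record the integers $\lfloor z_{j_e}/u\rfloor$. By (10), the absolute increments of this sequence, starting from zero, sum to at most $2x/u+5w$. The number of such integer sequences is at most $[K(x/u+w)/w]^w$, and there are $\binom nw$ choices of nodes.

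Each choice specifies a deterministic interval of length $u$ at each of $w$ distinct nodes, and $U_j$ must exceed $u$ somewhere in each interval. Independence across nodes and Lemma 3 give

$$\Pr[H_u\ge w]\le\Big[\frac{KnQ(u)(x/u+w)}{w^2}\Big]^w. \tag{13}$$

Choose

$$w_u=\Big\lceil\varepsilon\frac xu\Big((h/u)^\theta+(u/x)^\theta\Big)\Big\rceil .$$

Then $\sum_{u<u_*}u(w_u-1)\le x/4$. By (11), outside the event in (12), some level has $H_u\ge w_u$.

We have $\varepsilon(x/u)(h/u)^\theta\le w_u\le2x/u$ and $nQ(u)\lesssim\Gamma(h/u)^\alpha$. For $w=w_u$, the bracket in (13) is therefore at most

$$K\Gamma\,(h/u)^{\alpha-2\theta}\,\frac ux=\frac{K\Gamma h}{x},$$

which is at most $1/2$ for large $K_1$. Also $w_u\ge\varepsilon(x/u)^{1/2}\ge2$, and this lower bound grows geometrically as $u$ is halved. Hence

$$\sum_{u<u_*}\Pr[H_u\ge w_u]\lesssim(\Gamma a/x)^2 .$$

Together with (8) and (12), this proves (7) and Proposition 2. ∎

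## V. Average AoI of the Route

### A. Proof of Theorem 2

*1) Upper bounds.* Put $\lambda_0=1/(2a_0)$ and $a=1/(2\lambda)$. Postpone the updates minimally so that they are at least $a$ apart. The postponement is the waiting time in an initially empty M/D/1 queue with service time $a$ and load $1/2$, whose stationary mean is $a/2$.

This value bounds the mean postponement of update $k$. It also bounds that of the first update of source $c$ after time $s$, because that update sees the same queue with the arrivals of source $c$ after $s$ removed. Condition on the generation times and apply Lemma 1 and Proposition 2. Since $aQ(a)\asymp\lambda q(1/\lambda)$,

$$\mathbb E[T_k]-nm\lesssim\frac1\lambda+n\lambda q(1/\lambda),\qquad \mathbb E[D_c(s)-s]-nm\lesssim\frac1{\lambda_c}+n\lambda q(1/\lambda).$$

These give both upper bounds, since $1/\lambda\lesssim n\lambda q(1/\lambda)$ when $nQ(1/\lambda)\ge K_0$.

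*2) Lower bounds.* Removing all other updates gives $\Delta_c\ge nm+1/\lambda_c$.

For the second term, let $N\ge2$. Keep the first update of source $c$ after $s$ and the last $N-1$ updates before $s$. These exist with probability tending to one as $s\to\infty$. Release all of them at the earliest of their generation times. Lemma 1 gives

$$\Delta_c-nm\ge r_N(n)-(N-1)/\lambda .$$

The same bound holds for $\mathbb E[T_k]-nm$ when $k\ge N$.

By Proposition 1, there is a constant $\Lambda\ge1$ with $r_N(n)\ge(2/\Lambda)Nb(n/N)$. Suppose $nQ(\Lambda/\lambda)>2$, and take $N=\lceil nQ(\Lambda/\lambda)\rceil-1$. Then $N\ge2$ and $b(n/N)\ge\Lambda/\lambda$, so

$$r_N(n)-\frac{N-1}\lambda\ge\frac N\lambda\ge\frac{nQ(1/\lambda)}{2\Lambda^2\lambda}=\frac{n\lambda q(1/\lambda)}{2\Lambda^2}.$$

Otherwise $n\lambda q(1/\lambda)\le2\Lambda^2/\lambda\lesssim1/\lambda_c$, and the first lower bound suffices. For the claim on $T_k$, take $K_0=3\Lambda^2$. ∎

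### B. Proof of Theorem 1

*1) Upper bound.* Take $1/\lambda=2a_0b(n/C)$, so that $nQ(1/\lambda)\le C$. Theorem 2 with $\lambda_c=\lambda/C$ gives $\Delta_c-nm\lesssim Cb(n/C)$. For round-robin updating with spacing $1/\lambda$, Proposition 2 and (1) give the same bound.

*2) Lower bound for $C\ge2$.* Fix a causal policy and a time $s$. Let $k(s)$ be the index of the first update generated after $s$. It is $\mathcal G_s$-measurable. The service times of updates $k(s),k(s)+1,\dots$ are thus i.i.d. and independent of the entire cross traffic.

Release virtual copies of these updates together at time $s$, with no other updates present. Let $Z_i(s)$ be the delay of the $i$th copy. Its law does not depend on $s$ or on the policy, and its mean is $nm+r_i(n)$.

The first updates of the $C$ sources after $s$ are distinct. By Lemma 1, the $i$th smallest of the numbers $D_c(s)-s$ is at least $Z_i(s)$. Equation (1) and Proposition 1 give

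$$\frac1C\sum_c\Delta_c-nm\ge\frac1C\sum_{i=1}^Cr_i(n)\gtrsim Cb(n/C).$$

*3) Lower bound for $C=1$.* Here we must also show that observing the route does not help the source to choose between sending and waiting. By Proposition 1, there is a constant $c_1>0$ such that $x=c_1b(n)$ satisfies $r_2(n')\ge2x$ for $n/2\le n'\le n$.

**Lemma 4.** *There is $n_0$ such that the following holds for $n\ge n_0$ and every causal policy. For $s\ge x$, $u\in\{s-x,s\}$, and $F\in\mathcal G_s$,*

$$\mathbb E[\mathbf 1_F(Z_1(u)-nm)]\ge-\frac x8,\qquad \mathbb E[\mathbf 1_F(Z_2(u)-nm)]\ge2x\Pr[F]-\frac x8 .$$

*Proof.* See the Appendix. ∎

Let $F$ be the event that an update is generated in $(s-x,s]$, and write $D=D_1$. On $F$, Lemma 1 gives

$$D(s-x)-(s-x)\ge Z_1(s-x),\qquad D(s)-s\ge Z_2(s-x)-x .$$

On the complement of $F$ we have $D(s-x)=D(s)$, so

$$D(s-x)-(s-x)\ge Z_1(s)+x,\qquad D(s)-s\ge Z_1(s).$$

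By Lemma 4, the two minorants have total mean at least

$$2nm+(2x-x)\Pr[F]+x(1-\Pr[F])-\frac x2=2nm+\frac x2 .$$

Averaging over $s$ in (1) gives $\Delta_1\ge nm+x/4$. ∎

## VI. Results for Specific Distributions

**Corollary 1.** *Assume (A2), let $n\ge2C$, and let $n\ge n_0$ if $C=1$. The optimal excess AoI and an order-optimal total rate have the following orders.*

| Cross traffic | $\Delta^*(n,C)-nm$ | Total rate |
|---|---|---|
| $\mathbb E[B^3]<\infty$ | $\sqrt{Cn}$ | $\sqrt{C/n}$ |
| $\Pr[B>x]\asymp x^{-3}$ | $\sqrt{Cn\log(n/C)}$ | $\sqrt{C/(n\log(n/C))}$ |
| $\Pr[B>x]\asymp x^{-\beta}$, $2<\beta<3$ | $C^{\frac{\beta-2}{\beta-1}}\,n^{\frac1{\beta-1}}$ | $(C/n)^{\frac1{\beta-1}}$ |

*The tail estimates refer to large $x$.*

*Proof.* For $x\ge2$, $q(x)$ has order $1$, $\log x$, and $x^{3-\beta}$, respectively. Thus (A1) holds. For $r\ge2$, $b(r)$ has order $\sqrt r$, $\sqrt{r\log r}$, and $r^{1/(\beta-1)}$. Apply Theorem 1. ∎

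If $\mathbb E[B^2]=\infty$, then $\mathbb E[V]=\infty$, and the bound $D_c(s)-s\ge Z_1(s)$ makes the average AoI infinite under every causal policy. Every power tail is therefore accounted for.

The gamma, hyper-exponential and log-normal examples of [1] belong to the first row, as does its Pareto example with shape 4. Its Pareto example with shape 3 lies exactly at the transition.

**Remark 1.** Suppose one treats the updates as Poisson at every node and applies the Pollaczek–Khinchine formula. The predicted mean delay exceeds $nm$ by order $n\lambda$. Theorem 2 shows that, for $\lambda\le\lambda_0$ and $nQ(1/\lambda)\ge K_0$, the true excess has order $n\lambda\,q(1/\lambda)$. The factor $q(1/\lambda)$ stays bounded as $\lambda\to0$ if and only if $\mathbb E[B^3]<\infty$. In the third row of the table it has order $\lambda^{\beta-3}$. This holds even for updates of constant size, and although the single-node mean AoI in [5] is finite.

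## VII. Conclusions

Under (A1) and (A2), the optimal average AoI of $C$ sources on a route of $n$ shared FCFS nodes exceeds the isolated delay by order $Cb(n/C)$, provided $n$ is large when $C=1$. For power tails, the exponents change when the cross traffic loses its third moment. Independent Poisson sources with a suitable rate are order-optimal in every regime covered.

We have not determined the leading constants. Regularly varying tails with exponent exactly two and finite variance are not covered, and neither are cross flows that follow the updates over several nodes.

## Appendix: Proofs of Lemmas 2, 3, and 4

### A. Proof of Lemma 2

By the Pollaczek–Khinchine formula [14], $V$ is a geometric sum of i.i.d. variables $B_e$ with density $\Pr[B>y]/\mathbb E[B]$. The sum is nonempty with probability $\rho$. We have

$$\mathbb E[\min(B_e,x)^2]=\frac{1}{\mathbb E[B]}\,\mathbb E\int_0^B\min(y,x)^2dy\asymp q(x).$$

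The map $y\mapsto\min(y,x)$ is subadditive, and the number of terms has a finite second moment. This proves the first claim.

Let $V^0(x)$ be the workload at time $x$ if the node is emptied at time $0$. It is stochastically smaller than $V$, and

$$V_j(0)-V_j(x)=\min\{x-A_j(0,x],\ V_j(0)-V^0(x)\}.$$

By Markov's inequality, $x-A_j(0,x]\ge(1-\rho)x/2$ with probability at least $p_0=(1-\rho)/(1+\rho)$. Choose $v_0$ with $\Pr[V>v_0]\le p_0/2$. With probability at least $p_0/2$, this event and $V^0(x)\le v_0$ both occur, independently of $V_j(0)$. Therefore

$$\mathbb E\big[((V_j(0)-V_j(x))^+)^2\big]\gtrsim\mathbb E[\min((V-v_0)^+,x)^2].$$

The right side is bounded below by a positive constant for $x\ge1$. It is also at least $\frac12\mathbb E[\min(V,x)^2]-v_0^2$. The second claim follows. ∎

### B. Proof of Lemma 3

Drop the index $j$. Choose $a_0$ so that $L\ge\max\{1,8\mathbb E[S]/(1-\rho)\}$. Let $\tilde V$ be the stationary cross workload of a server of speed $(1+\rho)/2$, and put

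$$M_r=\sup_{i\ge0}\big(S'_{r-1}+\dots+S'_{r-i}-2i\,\mathbb E[S]\big).$$

Splitting the service capacity gives $U(y)\le\tilde V(y)+S'_r+M_r$, where $r=\lfloor y/L\rfloor$.

Let $\tau_i$ be the points of an independent unit-rate Poisson process. Add and subtract $\frac32\mathbb E[S]\tau_i$ inside the supremum. This bounds $M_r$ by the sum of an M/G/1 workload of load $2/3$ and the variable $\mathbb E[S]\sup_i(\frac32\tau_i-2i)$, which has an exponential tail. The proof of Lemma 2 and (A2) now give

$$\mathbb E[\min(\tilde V,x)^2]+\mathbb E[\min(M_r,x)^2]\lesssim q(x),\qquad x\ge1. \tag{14}$$

Since $\mathbb E[S^2]<\infty$, claim 2 follows. Both $\tilde V$ and $M_r$ also have finite means.

Let $I$ have length at most $x$, where $x\ge L$. Let $y'$ be its right endpoint, and put $r'=\lfloor y'/L\rfloor+1$. For $y\in I$,

$$\tilde V(y)\le\tilde V(y')+x,\qquad S'_r+M_r\le M_{r'}+2(r'-r)\mathbb E[S]\le M_{r'}+x.$$

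By (14), $\Pr[\sup_IU>4x]\lesssim Q(x)$. Splitting an interval of length $u$ into four parts gives claim 3.

For claim 1, let $W$ be the supremum in the definition of $U$. It is the waiting time of a periodic customer in a queue fed by the cross traffic and by a periodic stream of rate $\lambda'=2/L$ with service times $S$. Let $\bar W$ be the time-stationary workload of that queue. Shifting the phase of the periodic stream shows that $\mathbb E[W]\le\mathbb E[\bar W]\le\mathbb E[W]+\mathbb E[S]<\infty$.

Brumelle's formula [15] expresses the mean workload as a sum over the streams. Each stream contributes its rate times the mean of (service time × waiting time + half the squared service time). Poisson arrivals see time averages, so

$$\mathbb E[\bar W]=\rho\,\mathbb E[\bar W]+\tfrac12\nu\mathbb E[B^2]+\lambda'\big(\mathbb E[S]\mathbb E[W]+\tfrac12\mathbb E[S^2]\big).$$

Hence

$$\mathbb E[W]\le\frac{\nu\mathbb E[B^2]+\lambda'\mathbb E[S^2]}{2(1-\rho-\lambda'\mathbb E[S])}\le\mathbb E[V]+\frac Ka .\qquad ∎$$

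### C. Proof of Lemma 4

Put $b=b(n)$ and $p=(1+\alpha)/2$. Let $X_j$ be i.i.d. copies of $V+S$, with $V$ and $S$ independent. Lemma 2 and (A1) give

$$\mathbb E[\min(X_j,b)^2]\lesssim b^2/n,\qquad \mathbb E[((X_j-b)^+)^p]\lesssim b^p/n.$$

The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum Y_j|^p\le2\sum\mathbb E|Y_j|^p$ for independent centered $Y_j$ and $1\le p\le2$. Apply it to the parts above $b$, and use the variance for the truncated parts. For $J\le n$ this gives

$$\Big\|\sum_{j\le J}(X_j-m)\Big\|_p\lesssim(J/n)^{1/2}\,b. \tag{15}$$

Take $J=\lfloor\delta n\rfloor$ with a fixed $\delta\le1/2$. Let $y$ be the time at which the first virtual update released at $u$ reaches node $J+1$. By (15), we can choose $\delta$ so that

$$\mathbb E|y-u-Jm|\le x/16 .$$

Fix $i\in\{1,2\}$. Restart the virtual updates together at node $J+1$ at time $y$, and let $Z$ be the remaining delay of the $i$th one. Lemma 1 gives $Z_i(u)\ge y-u+Z$. Moreover,

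$$\mathbb E[Z]=(n-J)m+r_i(n-J),\qquad \|Z-(n-J)m\|_p\lesssim b. \tag{16}$$

In the norm bound, the lower tail follows from (15). The upper tail follows by postponing the second update by $a_0b$ and applying Proposition 2 with $\Gamma=1$.

We now construct a copy $Z'$ of $Z$ that is independent of $\mathcal G_s$. At each node $j>J$, replace $V_j(s)$ by an independent stationary workload and keep the cross arrivals after $s$. Replace by an independent copy each service time at these nodes whose real update has reached that node by time $s$. Release the virtual updates at time $\max(y,s)$. By Definition 2, the resulting delay $Z'$ has the law of $Z$ and is independent of $\mathcal G_s$.

We have $Z=Z'$ if both of the following events occur.

- *The time $y$ exceeds $s+Jm/2$.* In this case no service time that is used has been replaced, because the real updates reach node $J+1$ no earlier than $y$. The probability of this event tends to one by the law of large numbers, since $x=o(n)$.
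- *At every node $j>J$, the original and the modified cross workloads agree from time $s+Jm/2$ onwards.* They agree once the larger one has emptied. This takes a time $\zeta$ with mean at most $2\mathbb E[V]/(1-\rho)$. The event therefore fails with probability at most $n\Pr[\zeta>Jm/2]$, which tends to zero because $\zeta$ is integrable.

Both limits are uniform in $s$ and in the policy. Hölder's inequality and (16) give $\mathbb E|Z-Z'|\le x/16$ for $n\ge n_0$. Consequently,

$$\mathbb E[\mathbf 1_F(Z_i(u)-nm)]\ge\Pr[F]\,r_i(n-J)-x/8 .$$

Since $r_1=0$ and $r_2(n-J)\ge2x$, the lemma follows. ∎
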